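# When is dual-tree nearest neighbor search linear on sampled data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Runtime guarantees for dual-tree algorithms on cover trees are linear in the number of points $N$ if the expansion constant is bounded and the tree imbalance is $O(N)$. We ask whether the guarantees, and the algorithm, are linear when queries and references are sampled from one distribution. The guarantees are not. With high probability, a random half of *any* finite metric space has expansion constant $\Omega(\log N)$. The imbalance is determined to within $O(N)$ by the minimum spanning tree, and has order $N\log N$ even on uniform data. For nearest neighbor search itself we prove a dichotomy, governed by a kissing number $\tau$ of the underlying metric space. If $\tau$ is finite, then for *every* distribution the traversal takes expected time $\tau^{O(1)}N$, which is $2^{O(m)}N$ in an $m$-dimensional normed space. If $\tau$ is infinite, then on some distribution every algorithm that relies only on the metric axioms needs $\Omega(N^2)$ distance evaluations.

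## 1. Dual-tree search on sampled data

A dual-tree algorithm (Gray and Moore, 2001) answers a batch of queries by descending a query tree and a reference tree together. Its promise is constant work per query once the trees are built. Beygelzimer et al. (2006) and Ram et al. (2009) gave bounds of this kind for cover trees; Elkin and Kurlin (2022a) discuss gaps in those arguments. Curtin et al. (2015) bound the runtime of nearest neighbor search by

$$O\big(c_r^4\,c_{qr}^5\,(N+i_t(\mathscr T_q)+\theta)\big). \tag{1}$$

Here $c_{qr}\ge c_r$ are expansion constants of the reference set with and without a query added, $i_t(\mathscr T_q)$ is the imbalance of the query tree, and $\theta\ge0$ measures a mismatch of scales.

To interpret (1), those authors assert that the expansion constant of a sample from a fixed distribution converges to a constant $c_f$ of the distribution. They also report that imbalance is usually near-linear, and propose reducing it through better tree construction. This suggests that the search is linear in the standard statistical setting, where queries and references have the same distribution. We ask whether it is.

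Neither parameter turns out to behave as hoped. Nevertheless, the search is linear for a different reason, which requires no regularity of the distribution. We identify exactly the metric spaces in which this happens.

Section 2 gives notation and defines the kissing number. Sections 3 and 4 treat the expansion constant and the imbalance, and show that (1) is $\Omega(N\log^{10}N)$ even for uniform data in a ball. Section 5 proves a general runtime bound that uses neither parameter. The two halves of the main result follow: linear expected time when the kissing number is finite (Section 6), and a quadratic lower bound when it is not (Section 7). As in (1), runtimes exclude tree construction.

## 2. Preliminaries

The query set $S_q$ and the reference set $S_r$ are finite subsets of a separable metric space $(X,d)$. A point drawn repeatedly is stored once per set. Balls are closed, $B_S(x,t)$ is the ball in $S$, and logarithms are base 2. Table 1 lists further notation. Note that $\rho$ is 1-Lipschitz.

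| Symbol | Description |
|---|---|
| $p_u,\ s_u$ | Point and scale of a node $u$ |
| $u^+$ | Parent of $u$ (for the root, $s_{u^+}=\infty$) |
| $\lambda_u$ | $2^{s_u+1}$ |
| $\rho(x)$ | Distance from $x$ to its nearest neighbor in $S_r$ |
| $\delta,\ \eta$ | Smallest and largest distance between distinct points of a dataset |

*Table 1: Notation.*

### 2.1 The cover tree

A cover tree on $S$ (Beygelzimer et al., 2006) has nested levels $C_s\subseteq C_{s-1}$ for $s\in\mathbb Z$. High levels consist of one point, and low levels equal $S$. Distinct points of $C_s$ are more than $2^s$ apart. Each point of $C_{s-1}$ has a parent in $C_s$ at distance at most $2^s$.

We use the explicit representation. Its non-leaf nodes are the pairs $(p,s)$ such that $p\in C_s$ has at least two children in $C_{s-1}$. Each point also has a leaf, of scale $-\infty$. There are fewer than $2|S|$ nodes, and the following facts are immediate.

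- The children of $u$ hold points within $2^{s_u}$ of $p_u$. All descendant points of $u$ are within $\lambda_u$ of $p_u$.
- Say that $u$ *spans* level $s$ if $s_u\le s<s_{u^+}$. The map $u\mapsto p_u$ is a bijection from the nodes spanning level $s$ to $C_s$.
- A non-leaf node $u$ has a child holding a point other than $p_u$. Fix one such point $\pi(u)$. Then $2^{s_u-1}<d(p_u,\pi(u))\le 2^{s_u}$, and $\pi$ is injective on non-leaf nodes. For a leaf, put $\pi(u)=p_u$.

### 2.2 Kissing number

Our parameter counts how many points can share a nearest neighbor, allowing a little slack.

**Definition 1.** A *star* with center $z\in X$ is a finite set $Q\subseteq X\setminus\{z\}$ such that
$$d(x,y)\ \ge\ d(x,z)-\tfrac12\min_{w\in Q}d(w,z)\qquad\text{for all distinct }x,y\in Q.$$
The *kissing number* $\tau=\tau(X)$ is the smallest number in $[2,\infty]$ that bounds the size of every star.

Passing to a subset cannot increase $\tau$. Here are three examples.

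- **Normed spaces of dimension $m$ have $\tau\le5^m$.** Take $z=0$ and star points with $\|x\|\ge\|y\|$. Rescaling $x$ to length $\|y\|$ leaves it at distance at least $\|x-y\|-(\|x\|-\|y\|)\ge\|y\|/2$ from $y$. So the normalized points are at least $1/2$ apart, and a volume comparison gives the bound.
- **Complete $m$-dimensional Riemannian manifolds of nonnegative sectional curvature have $\tau\le 5^m$.** Lift a star to the tangent space at its center along minimizing geodesics. By Toponogov's theorem the lift is a star.
- **The line with metric $\sqrt{|x-y|}$ is doubling but has $\tau=\infty$.** Let $x_1=1$ and $x_{i+1}=4x_i^2$. For $i<j$ we have $\sqrt{x_j}-\sqrt{x_j-x_i}\le x_i/\sqrt{x_j}\le1/2$. So every initial segment is a star with center $0$.

The use of such counts in nearest neighbor analysis goes back at least to Stone (1977). A related condition on metric spaces is the angular total boundedness of Lebedeva et al. (2019).

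A finite kissing number supplies the packing bound needed for cover trees.

**Lemma 1.** *If distinct points of a finite set $P\subseteq X$ are more than $a$ and at most $ba$ apart, where $b\ge1$, then $|P|\le(\tau+1)^{\lceil\log_{3/2}b\rceil}$.*

*Proof.* For $z\in P$, the other points of $P$ within $3a/2$ of $z$ form a star with center $z$. Greedy selection therefore gives at least $|P|/(\tau+1)$ points that are more than $3a/2$ apart. After $\lceil\log_{3/2}b\rceil$ repetitions, at most one point remains. ∎

In particular, a cover tree node has $\tau^{O(1)}$ children. All constants in such exponents are absolute.

## 3. Expansion constant of a sample

The expansion constant $c(S)$ is the smallest $c\ge2$ with $|B_S(p,2t)|\le c\,|B_S(p,t)|$ for all $p\in S$ and $t>0$. Sampling occasionally empties a small ball while leaving the surrounding shell populated. No metric space can avoid this.

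**Theorem 1.** *There is an absolute constant $N_0$ such that the following holds for $N\ge N_0$. Let $P$ be any metric space with $2N$ points, and let $S$ be a uniformly random subset of size $N$. Then*
$$\Pr\big[c(S)>\tfrac18\log N\big]\ \ge\ 1-\exp(-N^{1/7}).$$
*The same holds if $S$ consists of $N$ independent draws from a distribution without atoms.*

*Proof.* Put $n=2N$ and $k=\lfloor\frac18\log n\rfloor$, and write $B=B_P$. Let $r(x)>0$ be the smallest radius with $|B(x,r(x))|\ge3k$. Call $(y,t)$ a *jump* if
$$|B(y,t)|<3k\qquad\text{and}\qquad|B(y,2t)\setminus B(y,t)|\ge k.$$

We claim that every $x$ has a jump with $B(y,2t)\subseteq B(x,3r(x))$. We use induction over the finitely many values of $r=r(x)$. If $(x,r/2)$ or $(x,r/4)$ is a jump, we are done. Otherwise $|B(x,r/4)|>k$. Choose $y$ with $d(x,y)=r$, so that
$$B(x,r/4)\subseteq B(y,4r/3)\setminus B(y,2r/3).$$
If $r(y)>2r/3$, then $(y,2r/3)$ is the required jump. If not, induction gives a jump whose outer ball lies in $B(y,2r)\subseteq B(x,3r)$. This proves the claim.

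For each $x$, fix such a jump. Let $U_x$ consist of $B(y,t)$ and $k$ points of the shell $B(y,2t)\setminus B(y,t)$, so that $|U_x|<4k$. For now, form $S$ by keeping each point independently with probability $1/2$. There are two cases.

First, suppose that one point lies in $U_x$ for all $x$ in a set $A$ of size at least $n^{1/3}$. By Hoeffding's inequality, $|A\cap S|\ge n^{1/3}/4$ except with probability $\exp(-n^{1/3}/8)$. Let $x$ maximize $r$ on $A\cap S$. Then $A\cap S\subseteq B(x,6r(x))$, while $|B(x,6r(x)/8)|<3k$. Hence $c(S)^3\ge n^{1/3}/(12k)$, and $c(S)\ge k+1$ for large $n$.

Otherwise, each $U_x$ meets at most $4kn^{1/3}$ of the sets, counting itself. We may then choose at least $n^{2/3}/(4k)$ disjoint ones. For each of these, consider the event that $y$ and the $k$ shell points are kept and the rest of $B(y,t)$ is discarded. The events are independent, each has probability at least $2^{-4k}\ge n^{-1/2}$, and each forces $c(S)\ge k+1$. All of them fail with probability at most $\exp(-n^{1/6}/(4k))$.

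Conditioning on $|S|=N$ multiplies the failure probability by at most $n+1$, which gives the first statement. For the second, $2N$ independent draws are almost surely distinct, and the first $N$ form a uniformly random half of them. ∎

By the Borel–Cantelli lemma, the expansion constant of a growing sample diverges almost surely for every distribution without atoms. This refutes the convergence asserted in Section 2.2 of Curtin et al. (2015). Karger and Ruhl (2002) exempted balls with $O(\log N)$ points from their original definition, and showed that the relaxed property survives sampling. Theorem 1 shows that the unrelaxed property survives it in no metric space.

## 4. Tree imbalance

Let $s_{\min}$ be the smallest scale of a non-leaf node. The imbalance $i_t(\mathscr T)$ of Curtin et al. (2015) is a sum over the non-root nodes $u$. A non-leaf node contributes $s_{u^+}-s_u-1$, and a leaf contributes $\max(s_{u^+}-s_{\min}-1,0)$. Although defined through the tree, this quantity is essentially a property of the data.

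**Theorem 2.** *Let $S$ be any metric space with $N\ge2$ points, and let $E$ be the edge set of a minimum spanning tree of $S$. Put*
$$L(S)=\log\frac\eta\delta+\sum_{e\in E}\log\frac{|e|}{\delta}.$$
*Every cover tree $\mathscr T$ on $S$ satisfies $L(S)-3N\le i_t(\mathscr T)\le L(S)+2N$.*

*Proof.* Write $a=s_{\min}$, and let $b$ be the scale of the root. Then $2^{a-1}<\delta\le2^a$ and $2^{b-1}<\eta\le2^{b+2}$, so
$$\log(\eta/\delta)-3\ \le\ b-a\ \le\ \log(\eta/\delta)+1.$$
A non-root node contributes the number of levels above $a$ that it spans, excluding its own scale. Let $\beta\le N-1$ be the number of nodes of scale greater than $a$. Then
$$i_t(\mathscr T)=\sum_{s=a+1}^{b}|C_s|-\beta=(b-a)+G-\beta,\qquad\text{where } G=\sum_{s>a}(|C_s|-1).$$
It remains to show that $G$ is within $2(N-1)$ of $\sum_{e\in E}\log(|e|/\delta)$.

For the lower bound, let $\ell(p)$ be the highest level containing a non-root point $p$. Joining each such $p$ to its parent in $C_{\ell(p)+1}$ gives a spanning tree, in which the edge of $p$ has length at most $2^{\ell(p)+1}$. A minimum spanning tree also minimizes the sum of the logarithms of the lengths. Therefore
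$$G\ \ge\ \sum_p(\ell(p)-a)\ \ge\ \sum_{e\in E}(\log|e|-1-a)\ \ge\ \sum_{e\in E}\big(\log(|e|/\delta)-2\big).$$

For the upper bound, delete from $E$ the edges longer than $2^{s-1}$. If a component contains $j\ge2$ points of $C_s$, a tour using each of its edges twice has length at least $j2^s$. So the component has length at least $j2^{s-1}$. Summing over components gives
$$|C_s|-1\le\sum_{e\in E}\min\big(1,|e|/2^{s-1}\big).$$
Now sum over $s>a$. An edge with $y=\log(|e|/\delta)$ contributes at most
$$\sum_{j\ge0}\min(1,2^{y-j})=\lfloor y\rfloor+1+2^{y-\lfloor y\rfloor}\le y+2.\qquad∎$$

Comparisons between packing numbers and spanning trees are classical; see, for example, Kozma et al. (2006). Here the error is additive and independent of dimension. Thus no change in the construction algorithm can reduce the imbalance by more than $5N$.

Elkin and Kurlin (2022a) note that a linear runtime would require a bound $i_t=O(c^{O(1)}N)$ in this analysis. No such bound holds: the set $\{1,\dots,N\}\cup\{1+2^{-N}\}$ has bounded expansion constant and, by Theorem 2, imbalance $\Theta(N^2)$. Random samples also contain an unusually close pair, with a milder effect.

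**Corollary 1.** *Let $S$ consist of $N$ independent draws from a bounded density with bounded support in Euclidean $\mathbb R^m$. For any choice of cover trees, $i_t(\mathscr T)/(N\log N)\to1/m$ in probability.*

*Proof.* Fix a small $\epsilon>0$. Two draws are within distance $t$ with probability $O(t^m)$. By Markov's inequality, with probability tending to 1 we have $\delta\ge N^{-2/m-\epsilon}$, and all but $o(N)$ points are at least $N^{-1/m-\epsilon}$ from every other point. The support can be partitioned into $o(N^2)$ cells of diameter at most $N^{-2/m+\epsilon}$. By the birthday bound, $\delta\le N^{-2/m+\epsilon}$ with probability tending to 1.

Rooting the minimum spanning tree assigns a distinct endpoint to each edge, so all but $o(N)$ edges have length at least $N^{-1/m-\epsilon}$. Every term of $L(S)$ is nonnegative, and hence
$$L(S)\ge(1/m-2\epsilon-o(1))\,N\log N.$$
The tree has total length $O(N^{1-1/m})$ (Few, 1955). Concavity of the logarithm then gives $L(S)\le(1/m+\epsilon+o(1))\,N\log N$. Apply Theorem 2. ∎

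On such data, Theorem 1 and Corollary 1 show that the expression in (1) is $\Omega(N\log^{10}N)$ with probability tending to 1.

## 5. General runtime bound

Algorithm 1 is the cover tree traversal with the nearest neighbor `BaseCase()` and `Score()` of Curtin et al. (2015). The entry $D[p]$, initially $\infty$, is the smallest distance found so far for the query point $p$. The reference point attaining it is stored with it. The first call is `Traverse(u, Visit(u, {v}))`, where $u$ and $v$ are the two roots.

**Algorithm 1.** Dual-tree nearest neighbor search.

```
Visit(u, K):
    for each v in K:                                       // BaseCase
        D[p_u] <- min(D[p_u], d(p_u, p_v))
    return { v in K :                                      // Score
             d(p_u, p_v) - λ_u - λ_v <= D[p_u] + λ_u }

Traverse(u, R):
    while some node of R has scale greater than s_u:       // reference recursion
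        remove the nodes of largest scale from R
        K <- the children of the removed nodes
        R <- R ∪ Visit(u, K)
    for each child u' of u:                                // query recursion
        Traverse(u', Visit(u', R))
```

We run the base case before scoring, and we retain ties. One further difference from their pseudocode matters: nodes that merely wait in $R$ are not resubmitted at each reference recursion. To see why, suppose that the references lie on a circle in $n$ tight pairs of different scales. For a query at the center, resubmission alone would cost $\Omega(n^2)$.

The algorithm is correct. If a descendant point $q$ of $u$ has a nearest neighbor below $v$, then
$$d(p_u,p_v)\le\rho(q)+\lambda_u+\lambda_v\le D[p_u]+2\lambda_u+\lambda_v,$$
so $v$ is retained. When the loop ends at a query leaf, $R$ contains only leaves, and the nearest neighbor has been compared with the query.

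A combination $(u,v)$ is *visited* if $v\in K$ in a call `Visit(u, K)`. Each visit costs one distance evaluation.

Visits also measure the runtime, if distances take constant time and each tree is stored with its nodes sorted by scale. Store each retained combination at its node of larger scale, using the query node in case of a tie. Sweep the finite scales downward. At each scale, expand first the combinations stored at query nodes and then those stored at reference nodes, running all base cases of a batch before its scores. Each entry of $D$ sees the same batches in the same order as in Algorithm 1, and the overhead is $O(|S_q|+|S_r|)$.

The size of $R$ can be as large as $|S_r|$, so we cannot bound the runtime through its maximum. Instead we count the reference nodes that are small compared with their distance from a query, yet nearly tie with its nearest neighbor.

**Definition 2.** A non-leaf reference node $v$ is a *rival* for a point $q$ if
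$$\rho(q)\ge32\cdot2^{s_v}\qquad\text{and}\qquad d(q,p_v)\le\rho(q)+13\cdot2^{s_v}.$$
Let $W(q)$ be the number of rivals for $q$.

**Theorem 3.** *For any cover trees on $S_q,S_r\subseteq X$, the number of combinations visited by Algorithm 1 is at most*
$$\tau^{O(1)}\Big(|S_q|+|S_r|+\sum_{q\in S_q}W(q)\Big).$$

*Proof.* Every visited combination except the first is an *offspring* of a retained combination $(u,v)$. The offspring replace $v$ by its children if $s_v>s_u$, and replace $u$ by its children otherwise. They partition the pairs of descendant points of $(u,v)$, so no combination is visited twice. By induction, every visited combination satisfies
$$s_v\le s_{u^+}\qquad\text{and}\qquad s_u<s_{v^+}. \tag{2}$$

Call a combination *productive* if one of its offspring is retained. Let $\Phi$ be the number of productive combinations, and let $\Lambda=\tau^{O(1)}$ bound the number of children of a node. At most $1+\Lambda\Phi$ combinations are retained, so at most $1+\Lambda+\Lambda^2\Phi$ are visited. It suffices to bound $\Phi$.

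Let $(u,v)$ be productive, with retained offspring $(u',v')$, and put $\sigma=\max(s_u,s_v)$. When the offspring is scored, $p_{u'}$ has been compared with the point of every current reference node. These nodes have scale at most $\sigma$, and one of them has a nearest neighbor of $p_{u'}$ as a descendant. Thus $D[p_{u'}]\le\rho(p_{u'})+2^{\sigma+1}$, and retention implies
$$d(p_{u'},p_{v'})\le\rho(p_{u'})+8\cdot2^\sigma.$$
Put $q=\pi(u)$. Since $d(q,p_{u'})\le2\cdot2^\sigma$ and $d(p_v,p_{v'})\le2^\sigma$, we obtain
$$d(q,p_v)\le\rho(q)+13\cdot2^\sigma. \tag{3}$$

First, consider reference recursions, where $\sigma=s_v>s_u$. If $\rho(q)\ge32\cdot2^\sigma$, then $v$ is a rival for $q$ by (3). This happens at most $W(\pi(u))$ times for each $u$. Otherwise $d(p_u,p_v)\le46\cdot2^\sigma$. By (2), $u$ spans level $\sigma-1$, so Lemma 1 allows only $\tau^{O(1)}$ such nodes $u$ for each $v$.

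Next, consider query recursions, where $\sigma=s_u\ge s_v$. Fix $u$. By (2), each partner $v$ spans level $\sigma$. If $32\cdot2^{s_{v^+}}\le\rho(q)$, then $v^+$ is a rival for $q$, because (3) and $\sigma<s_{v^+}$ give
$$d(q,p_{v^+})\le\rho(q)+13\cdot2^\sigma+2^{s_{v^+}}\le\rho(q)+13\cdot2^{s_{v^+}}.$$
There are at most $\Lambda W(q)$ such partners. All other partners span the level
$$\sigma'=\max\big(\sigma,\lfloor\log(\rho(q)/32)\rfloor\big),$$
where $\log 0=-\infty$. By (3), their points lie within $77\cdot2^{\sigma'}$ of $q$. Lemma 1 bounds their number by $\tau^{O(1)}$.

Finally, sum over the nodes of both trees. Each query point equals $\pi(u)$ for at most two nodes $u$, and the bound follows. ∎

## 6. Spaces with finite kissing number

One query may have many rivals, as the circle example shows. But a small cluster can be a rival for only a few points of the set it belongs to, because those points form a star around it.

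**Lemma 2.** *Let $S\subseteq X$ be finite, with at least two points. For $q\in S$, let $W_S(q)$ be the largest number of rivals for $q$ in any cover tree on the reference set $S\setminus\{q\}$. Then*
$$\sum_{q\in S}W_S(q)\le\tau^{O(1)}|S|.$$

*Proof.* The trees may differ for different $q$, so we first construct a family of locations that serves all of them. Let $A_s$ be the set of points of $S$ that have another point of $S$ at a distance in $(2^{s-1},2^s]$. Let $Z_s$ be a maximal subset of $A_s$ whose points are more than $2^s$ apart. We claim that
$$\sum_s|Z_s|\le\tau^{O(1)}|S|. \tag{4}$$

Fix a cover tree on $S$ with levels $C_s$. Take $z\in Z_s$ and $z'\in S$ with $2^{s-1}<d(z,z')\le2^s$. Their ancestors in $C_{s-3}$ are within $2^{s-2}$ of them. These ancestors are therefore distinct and less than $2^{s+1}$ apart, so at least one is not in $C_{s+1}$. Charge $(z,s)$ to that ancestor, which is within $2^{s+1}$ of $z$. A point belongs to $C_{s-3}\setminus C_{s+1}$ for at most four values of $s$. For each of these it receives $\tau^{O(1)}$ charges, by Lemma 1. This proves (4).

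Now fix a maximizing tree for each $q$, and write $\rho_q$ for the distance from $q$ to $S\setminus\{q\}$. If $v$ is a rival for $q$ of scale $s$, then $p_v\in A_s$. Assign $(q,v)$ to a pair $(z,s)$ with $z\in Z_s$ and $d(p_v,z)\le2^s$. By Lemma 1, a given $q$ makes $\tau^{O(1)}$ assignments to a given $(z,s)$.

Let $Q$ be the set of points that make an assignment to $(z,s)$. Every $q\in Q$ satisfies
$$\rho_q\ge32\cdot2^s\qquad\text{and}\qquad d(q,z)\le\rho_q+14\cdot2^s.$$
Since $\rho_z\le2^s$, we have $z\notin Q$. Hence $d(w,z)\ge\rho_w\ge32\cdot2^s$ for all $w\in Q$. For distinct $q,q'\in Q$, it follows that
$$d(q,q')\ \ge\ \rho_q\ \ge\ d(q,z)-14\cdot2^s\ \ge\ d(q,z)-\tfrac12\min_{w\in Q}d(w,z).$$
So $Q$ is a star, and $|Q|\le\tau$. Together with (4), this proves the lemma. ∎

A random sequence is *exchangeable* if permuting it does not change its law. This covers independent draws from any distribution. It also covers a uniformly random ordering of a fixed dataset, and hence a random train/test split.

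**Theorem 4.** *Let $y_1,\dots,y_{N+M}$ be an exchangeable sequence in a space with finite kissing number $\tau$. Put $S_r=\{y_1,\dots,y_N\}$ and $S_q=\{y_{N+1},\dots,y_{N+M}\}$. However the two cover trees are chosen, Algorithm 1 finds all exact nearest neighbors with an expected number of visits at most*
$$\tau^{O(1)}(M+N).$$
*In an $m$-dimensional normed space, this is $2^{O(m)}(M+N)$.*

*Proof.* For $i\le N+1$, let $w_i$ be the largest number of rivals for $y_i$ in any cover tree on $\{y_j:j\le N+1,\ j\ne i\}$. If $y_i$ is repeated among the first $N+1$ points, its nearest neighbor distance is zero and $w_i=0$. Lemma 2 bounds the remaining terms, so $\sum_iw_i\le\tau^{O(1)}(N+1)$.

By exchangeability, the $w_i$ have equal expectations. Thus $\mathbb E\,W(y_{N+1})\le\mathbb E\,w_{N+1}\le\tau^{O(1)}$. The same argument applies to every query, and Theorem 3 completes the proof. ∎

The constant $c_f$ of Curtin et al. (2015) also controls the expected runtime, even though the sample's expansion constant does not converge to it.

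**Corollary 2.** *In any space $X$, suppose that $\mu(B(x,2t))\le c_f\,\mu(B(x,t))$ for all $x$ in the support of $\mu$ and all $t>0$, where $c_f\ge2$. For $N$ references and $M$ queries drawn independently from $\mu$, the expected number of visits is $c_f^{O(1)}(M+N)$.*

*Proof.* Theorem 3 uses $\tau$ only through packing bounds. On the support of $\mu$, the usual volume argument gives these with $c_f^{O(1)}$ in place of $\tau^{O(1)}$.

Fix a query $q$. Distinct rivals $v$ give distinct references $\pi(v)$ at distance less than $2\rho(q)$ from $q$. A draw at distance $t$ qualifies only if the other $N-1$ draws avoid $B(q,t/2)$. This has probability at most $(1-U/c_f)^{N-1}$, where $U=\mu(B(q,t))$. Since $\Pr[U\le a]\le a$,
$$\mathbb E\,W(q)\le N\int_0^1(1-a/c_f)^{N-1}\,da\le c_f.\qquad∎$$

The exact-search bounds of Ram et al. (2009), Curtin et al. (2015), and Elkin and Kurlin (2022b, 2023) all contain a positive power of the sample's expansion constant. By Theorem 1, none of them is linear for any distribution without atoms. Chubet et al. (2025) obtain linear time from two separately built trees in doubling spaces, but for approximating the Hausdorff distance.

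Two earlier ideas underlie Theorem 4. The exchangeable query model and its leave-one-out analysis are due to Clarkson (1999), whose bounds for metric spaces depend on $\log(\eta/\delta)$. Charging isolated points to a small cluster follows the all-nearest-neighbor algorithms of Vaidya (1989) and Callahan and Kosaraju (1995), which work with coordinates on a single point set. Theorem 4 applies to two arbitrary cover trees with the usual pruning rule, and has no logarithmic factor. We show next that its hypothesis cannot be weakened.

## 7. Spaces with infinite kissing number

A *metric algorithm* receives the points as labels, together with all distances within $S_q$ and all distances within $S_r$. It pays only for requesting further distances, and it may be randomized. For every metric on the labels and every query, it must return a nearest neighbor with probability at least $2/3$.

This model includes Algorithm 1. It also includes any method that preprocesses the two sets separately and prunes by the triangle inequality. It excludes methods that use coordinates or other special structure of $X$.

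We look for many pairs of points whose distance could be lowered, changing the answer, without affecting any other distance.

**Lemma 3.** *Suppose that $\tau(X)=\infty$. For every finite $F\subseteq X$ and every $k\ge3$, there are distinct $x_1,\dots,x_k\in X\setminus F$ such that, with $Y=F\cup\{x_1,\dots,x_k\}$, all $i<j$ satisfy*
$$\max_{w\in Y\setminus\{x_i,x_j\}}|d(x_i,w)-d(x_j,w)|\ <\ \min_{w\in Y\setminus\{x_i\}}d(x_i,w). \tag{5}$$

*Proof.* Take a star with center $z$, and let $t$ be the smallest distance from $z$ to a point of the star. Group its points by $\lfloor\log_{10}d(x,z)\rfloor$. Stars can be arbitrarily large, so we may assume that either one group, or the number of nonempty groups, is as large as we need.

*Case 1: a large group.* Its distances to $z$ lie in an interval $[a,10a)$, so its mutual distances lie in $[a/2,20a]$. For each $y\in F$, at most one of its points is closer than $a/4$ to $y$. Discard these points.

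The distances from a fixed $y\in F$ to the group lie in an interval of length $20a$. Divide all these ranges into intervals of length $a/8$. The pigeonhole principle and Ramsey's theorem give $k$ points whose mutual distances agree to within $a/8$, and whose distances to each $y\in F$ also agree to within $a/8$. The left side of (5) is then at most $a/8$, and the right side is at least $a/4$.

*Case 2: many groups.* Take one point from every second nonempty group. This gives a long sequence whose radii $r_i=d(x_i,z)$ satisfy $r_{i+1}\le r_i/10$. Delete the terms whose radius lies in $(a/10,10a)$ for some $a\in\{t\}\cup\{d(y,z):y\in F\}$. At most $2(|F|+1)$ terms are lost.

The numbers $d(y,z)$ cut the remaining sequence into at most $|F|+1$ runs. Keep the longest. Now every radius is at least $10t$. Each $y\in F$ is either *inner*, with $d(y,z)\le r_i/10$ for all $i$, or *outer*, with $d(y,z)\ge10r_i$ for all $i$.

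If $w$ is outer, or $w=x_l$ with $l<j$, write
$$d(w,x_j)=d(w,z)+\alpha(w,j)\,r_j,\qquad\text{so that }|\alpha(w,j)|\le1.$$
Classify these coefficients as low, middle, or high according to the intervals $[-1,-\frac12)$, $[-\frac12,\frac12]$, and $(\frac12,1]$. By the pigeonhole principle and Ramsey's theorem, we may pass to $k$ terms such that all $\alpha(x_l,j)$ have one class and, for each outer $y$, all $\alpha(y,j)$ have one class.

Fix $i<j$. The right side of (5) is at least $r_i-r_j/10$. This follows from the star condition when $w=x_l$, and from the triangle inequality when $w\in F$. We show that every term on the left side is at most $r_i-r_j/2$.

- *$w$ is outer, or $w=x_l$ with $l<i$.* The term is $|\alpha(w,i)r_i-\alpha(w,j)r_j|$. In the middle class it is at most $(r_i+r_j)/2\le r_i-r_j/2$. In the other classes it equals $|\alpha(w,i)|r_i-|\alpha(w,j)|r_j\le r_i-r_j/2$.
- *$w=x_l$ with $i<l<j$.* The term is the positive number $r_i-(1-\alpha(x_i,l))\,r_l-\alpha(x_l,j)\,r_j$. In the high class it is at most $r_i-r_j/2$. Otherwise it is at most $r_i-r_l/2+r_j\le r_i-4r_j$.
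- *$w$ is inner, or $w=x_l$ with $l>j$.* Then $d(w,z)\le r_j/10$, so the term is at most $r_i-r_j+r_j/5$.

This proves (5). ∎

**Theorem 5.** *Suppose that $\tau(X)=\infty$. Draw $N$ queries and $N$ references independently from a distribution $\mu$ on $X$.*

1. *For every large $N$, there is a $\mu$ on which every metric algorithm requests $\Omega(N^2)$ distances in expectation. The implied constant is absolute.*
2. *For every positive function $g(N)=o(N^2)$, there is a single $\mu$ on which no metric algorithm has expected cost $O(g(N))$.*

*Proof.* Take $x_1,\dots,x_k$ and $Y$ from Lemma 3. Suppose that $N\ge6$, that each $x_i$ has mass $1/N$, and that $\mu(X\setminus Y)\le1/N$. Call a pair $i<j$ *critical* if
$$x_i\in S_q\setminus S_r,\qquad x_j\in S_r\setminus S_q,\qquad S_q\cup S_r\subseteq Y.$$
With probability at least $(1-3/N)^{N-1}\ge2^{-6}$, exactly one query draw equals $x_i$ and all the others lie in $Y\setminus\{x_i,x_j\}$. The same holds independently for the references and $x_j$. So each pair is critical with probability at least $2^{-12}$.

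Fix the samples and a critical pair. Replace $d(x_i,x_j)$ by a number strictly between the two sides of (5). The new value is positive, smaller than the old one, and larger than every $|d(x_i,w)-d(x_j,w)|$. The result is therefore a metric $d'$ on $S_q\cup S_r$. It has the same free distances as $d$, and under $d'$ the unique nearest neighbor of $x_i$ is $x_j$.

Run the algorithm on $d$. Let $e_{ij}$ be the probability that it requests this distance, and $o_{ij}$ the probability that it answers $x_j$ for $x_i$. The runs on $d$ and $d'$ agree until the distance is requested, so correctness on $d'$ gives $e_{ij}+o_{ij}\ge2/3$. Also $\sum_jo_{ij}\le1$ for each $i$. Summing over critical pairs and averaging over the samples, the expected cost is at least
$$\tfrac23\cdot2^{-12}\binom k2-k. \tag{6}$$

For the first statement, take $F=\emptyset$, $k=N$, and the uniform distribution on $Y$.

For the second, start with a one-point set $H_0$ and $b_1=4$. At stage $n\ge1$, choose $k_n\ge n+2$ so large that $k_n^2\ge n\,g(b_nk_n)$. Apply Lemma 3 with $F=H_0\cup\dots\cup H_{n-1}$ to obtain a set $H_n$ of $k_n$ points. Put $N_n=b_nk_n$ and $b_{n+1}=2N_n$, and give each point of $H_n$ mass $1/N_n$.

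The set $H_n$ has mass $1/b_n$, and these masses sum to at most $1/2$. Give the remainder to $H_0$. The sets after $H_n$ have total mass at most $2/b_{n+1}=1/N_n$. Hence (6) applies at sample size $N_n$, and the expected cost there is $\Omega(k_n^2)=\Omega(n\,g(N_n))$. ∎

Theorems 4 and 5 together give the dichotomy.

**Corollary 3.** *For $N$ queries and $N$ references drawn independently from a common distribution, the following properties of a space $X$ are equivalent.*

1. *The kissing number of $X$ is finite.*
2. *Algorithm 1 has expected cost $O(N)$, uniformly over all distributions on $X$.*
3. *For some $g(N)=o(N^2)$, every distribution on $X$ admits a metric algorithm of expected cost $O(g(N))$.*

Har-Peled and Mendel (2006, Section 10.1) proved a quadratic lower bound for deterministic all-nearest-neighbor search on one family of doubling metrics. The geometrically spaced configuration in Case 2 generalizes their example. Lemma 3 shows that such a configuration, or a nearly equilateral one, occurs in every space not covered by Theorem 4. For approximate search, Krauthgamer and Lee (2005) characterize tractability by the doubling dimension. The square-root metric of Section 2.2 shows that our criterion for exact search is strictly stronger than finite doubling dimension.

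## 8. Conclusion

On samples from a distribution without atoms, the expansion constant always diverges. The imbalance is fixed up to $O(N)$ by the data, and is superlinear even for uniform samples. These parameters therefore cannot explain linear-time behavior on such data.

The kissing number does explain it. When it is finite, dual-tree nearest neighbor search takes expected linear time for every distribution and every choice of cover trees. When it is infinite, no metric algorithm has a distribution-free subquadratic guarantee. We have not optimized the exponent of $\tau$ in Theorem 4, and its best value remains open.
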